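# Estimation from relative measurements at the speed of flooding: an order-optimal random broadcast algorithm for geometric graphs of dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that must compute the least-squares estimate of their positions from noisy relative measurements, using instantaneous broadcasts at independent Poisson times. We propose a linear algorithm that sends one scalar per broadcast and converges exponentially in mean square to the exact solution. It needs local timers, the delivery rate of each incoming link, and bounds on a few graph parameters. On evenly populated geometric graphs of dimension at least two, with comparable weights, degree of order $\nu$ and diameter $D$, its time constant is $O(1+D/\nu)$ broadcasts per node. We prove that no algorithm using the same broadcast times has a time constant of smaller order, even with unlimited memory and message size. Every synchronous algorithm needs $\Omega(D)$ broadcasts per node. On any connected graph with weights at most one and algebraic connectivity $\lambda_2$, the time constant is $O(1+\lambda_2^{-1/2})$. This bound is independent of the degrees and is optimal in the worst case.

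## I. Introduction

A wireless sensor network can grow by covering a larger region or by placing more devices in the same region. Iterative algorithms generally pay for both, since information has further to travel and every hop is charged a full round of transmissions. Yet in a dense network each broadcast has many listeners. If every node has about $\nu$ neighbors and broadcasts at random, once per unit of time, a single message crosses $D$ hops of a geometric network in a time of order $D/\nu$. In this paper we ask whether an exact computation, involving the data of all the nodes, can proceed at this speed.

We study the question for the problem

$$
\min_{x\in\mathbb R^N}\ \sum_{\{i,j\}\in\mathcal E} w_{ij}\,(x_j-x_i-z_{ji})^2, \tag{1}
$$

where $z_{ji}$ is a noisy measurement of $x_j-x_i$. It arises in localization, calibration and clock synchronization [3], [4].

Randomized algorithms for (1) that keep no memory oscillate around the solution [4], and averaging over time removes the oscillation only slowly [5]. Carli, Carron, Schenato and Todescato [1], [2] obtained exponential convergence with their a-CL algorithm, in which a node stores the last value heard from each neighbor.

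To compare rates, consider a slowly mixing $\nu$-regular graph with unit weights and algebraic connectivity $\lambda_2$. We count the transmissions per node needed to reduce the error by a constant factor.

- For the expected error of a-CL, this number is of order $\nu/\lambda_2$ [1, Section V].
- For memoryless broadcast gossip it is of order $1/\lambda_2$, but that algorithm only reaches agreement on a random value [6]. Variants that compute the exact average are analyzed in [7], [8].
- Chebyshev iteration and accelerated coordinate descent [9] give order $\sqrt{\nu/\lambda_2}$. The guarantee for accelerated pairwise gossip with uniform edge probabilities [10] is no better.

On geometric graphs $\sqrt{\nu/\lambda_2}$ is of order $D$, so the accelerated methods still pay one round per hop. Path averaging [11] computes averages with fewer transmissions, but it routes packets and thus decides who transmits.

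The contribution of this work is an algorithm for (1) whose time constant is $O(1+D/\nu)$ on geometric graphs of dimension at least two, in the sense of Definition V.1. We also prove a matching lower bound for all algorithms that broadcast at the given Poisson times. Random broadcasting therefore saves a factor of order $\min\{\nu,D\}$ in transmissions over every synchronous algorithm. On arbitrary graphs we obtain $O(1+\lambda_2^{-1/2})$, and no better bound in terms of $\lambda_2$ and the degree is possible. To our knowledge neither rate was previously available for (1). The algorithm uses local timers, known link rates and parameters tuned to the graph. It tolerates random packet losses, while transmission delays are not modeled.

Several ingredients come from earlier work. The stored residuals are the control variates of SAGA [12], and variance reduction has been combined with momentum in [13], among others. Letting momentum variables evolve between Poisson events is the continuized technique of [10]. Momentum on several time scales appears in [15], and our proof is a mean-square small-gain argument in the spirit of [17]. The dependence of acceleration on spectral information beyond the gap is studied in [10], [14], [16].

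What is specific to our analysis is the joint use of two properties of the noise caused by random broadcasts. Each noise impulse is supported on a single neighborhood, so it excites the slow modes only weakly. Its size is controlled by the recent variation of the differences between neighbors, so the slow modes generate little noise.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes. Let $\mathcal N_j$ be the set of neighbors of $j$, and let $\Delta=\max_j|\mathcal N_j|$.

Each edge carries a measurement $z_{ji}=-z_{ij}$ and a weight $w_{ij}=w_{ji}\in(0,1]$, both known to its endpoints. The weights are the inverse noise variances, rescaled so that none exceeds one. If a pair of nodes holds two measurements, as in [1], we orient them alike, take their weighted mean and add their weights before rescaling. This does not change the minimizers.

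Let $L$ be the weighted Laplacian and $\lambda_2$ its smallest positive eigenvalue. Let $\Omega=I-\mathbf 1\mathbf 1^T/N$, and define

$$
\|v\|_L^2=v^TLv=\sum_{\{i,j\}\in\mathcal E}w_{ij}(v_j-v_i)^2,\qquad 
\|z\|_w^2=\sum_{\{i,j\}\in\mathcal E}w_{ij}z_{ji}^2 .
$$

The symbol $\sum_{(j,i)}$ denotes a sum over ordered pairs of neighbors.

Let $x^*$ be the minimizer of (1) with zero mean, and let $g^*_{ji}=x_j^*-x_i^*-z_{ji}$ be its residuals. The normal equations give

$$
\sum_{i\in\mathcal N_j}w_{ij}\,g^*_{ji}=0\quad\text{for all } j,\qquad \|x^*\|_L\le\|z\|_w . \tag{2}
$$

The quantity $\|x-x^*\|_L^2$ is the excess cost of $x$ in (1). It ignores the additive constant that relative measurements leave undetermined.

**Definition II.1.** In a *random broadcast network*, node $i$ broadcasts at the points of a Poisson process of rate $\beta_i$, independently of the other nodes. Each broadcast of $i$ is received instantaneously by a random subset of $\mathcal N_i$. This subset has an arbitrary fixed law and is drawn independently of everything else. The *link rate* is $r_{ji}=\beta_i\,\mathbb P[j\text{ receives a given broadcast of }i]$. We assume that all link rates are positive, and choose the unit of time so that $r_{ji}\ge1$. The network is *standard* if $\beta_i=1$ for all $i$ and no packet is lost.

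In a standard network the successive transmitters are independent and uniform, as in [1, Section V]. Time then equals the expected number of broadcasts per node.

**Definition II.2.** An algorithm with output $\hat x(t)$ has *time constant* $\tau$ if, for all $z$ and all $t\ge0$,

$$
\mathbb E\,\|\hat x(t)-x^*\|_L^2\le 10\,e^{-t/\tau}\,\|z\|_w^2 .
$$

In the lower bounds, an algorithm may use knowledge of the whole weighted graph, a common clock, shared randomness, and unlimited memory and message size. Only two restrictions apply: node $j$ initially knows just the measurements on its own edges, and nodes communicate only through the broadcasts of Definition II.1.

For comparison, a *synchronous* algorithm proceeds in rounds. In each round every node broadcasts one message, computed from what it knew at the start of that round.

**Remark II.3.** On a standard network, time constant $\tau$ gives relative mean-square error $\varepsilon$ after $N\tau\ln(10/\varepsilon)$ broadcasts on average. Our optimality statements concern $\tau$. They do not assert that this product is necessary for every $\varepsilon$.

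## III. A first-order solution based on stored residuals

We begin with an algorithm that needs neither timers nor tuning. Suppose that a whole neighborhood shifts its estimates by a common amount. The stored values of the neighbors are then out of date, but stored *differences* remain correct. This motivates the *residual-based localization* algorithm (RL).

**Processor states:** Node $j$ stores an estimate $x_j$ and one variable $g_{ji}$ for each $i\in\mathcal N_j$.

**Initialization:** All variables are arbitrary.

**Transmission iteration:** The transmitting node $i$ broadcasts $x_i$.

**Update iteration:** Each receiver $j$ computes the innovation

$$
\xi_{ji}=x_j-x_i-z_{ji}-g_{ji}, \tag{3}
$$

and then sets, in this order,

$$
x_j\leftarrow x_j-\frac1{12}\Big(w_{ij}\xi_{ji}+\frac1{|\mathcal N_j|}\sum_{h\in\mathcal N_j}w_{hj}g_{jh}\Big),\qquad g_{ji}\leftarrow g_{ji}+\xi_{ji}.
$$

**Proposition III.1.** *Consider RL on a standard network, and let*

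$$
\Phi=\|\Omega(x-x^*)\|^2+\tfrac1{36}\sum_{(j,i)}w_{ij}(g_{ji}-g^*_{ji})^2 .
$$

*After $k$ broadcasts,*

$$
\mathbb E\,\Phi(k)\le\Big(1-\frac{\min\{\lambda_2/12,\,1/2\}}{N}\Big)^k\,\Phi(0).
$$

*Proof.* By (2), subtracting $x^*$ from $x$ and $g^*$ from $g$ reduces the problem to the case $z=0$. Put $G=\sum_{(j,i)}w_{ij}g_{ji}^2$. A broadcast of $i$ changes $x_j$ by $-u_{ji}/12$, where

$$
u_{ji}=w_{ij}(x_j-x_i)-\Big(w_{ij}g_{ji}-\frac1{|\mathcal N_j|}\sum_{h\in\mathcal N_j} w_{hj}g_{jh}\Big).
$$

We have $\sum_{i\in\mathcal N_j}u_{ji}=(Lx)_j$. Since centering does not increase a sum of squares and $w_{ij}\le1$, we also have $\sum_{(j,i)}u_{ji}^2\le4\|x\|_L^2+2G$.

Now sum the changes over the $N$ possible transmitters. Those of $\|\Omega x\|^2$ total at most $-\frac16\|x\|_L^2+\frac1{144}(4\|x\|_L^2+2G)$. Those of $G$ total $2\|x\|_L^2-G$. Hence those of $\Phi$ total at most

$$
-\tfrac1{12}\|x\|_L^2-\tfrac1{72}G\le-\min\{\lambda_2/12,\,1/2\}\,\Phi .
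$$

Divide by $N$ and iterate. ∎

**Remark III.2.** This proof follows the usual analysis of SAGA [12]. For $\lambda_2\le1$ it shows that the exact solution can be computed at the rate of memoryless broadcast gossip, up to a constant factor.

## IV. An accelerated implementation of the residual-based solution

We now add momentum on the time scales $1,\frac12,\dots,2^{-K}$. The parameters are an integer $K\ge0$, a gain $\alpha>0$, a rate $\theta>0$, and numbers $m_0,\dots,m_K>0$ with

$$
\sum_{k=0}^K m_k=1,\qquad m_0\ge\tfrac12 .
$$

We write $\gamma_k=2^km_k$. The *multiscale* RL algorithm (m-RL) is as follows.

**Processor states:** Node $j$ stores $p_j$, $y_{0,j},\dots,y_{K,j}$, the output $\hat x_j$, and $g_{ji}$ for $i\in\mathcal N_j$. Its working estimate is

$$
x_j=\frac{p_j+\sum_k\gamma_k\,y_{k,j}}{\theta+\sum_k\gamma_k}.
$$

**Initialization:** All variables are zero.

**Transmission iteration:** The transmitting node $i$ broadcasts $x_i$.

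**Update iteration:** Each receiver $j$ computes $\xi_{ji}$ by (3), and then sets

$$
p_j\leftarrow p_j-\frac{\alpha\,w_{ij}}{r_{ji}}\,\xi_{ji},\qquad g_{ji}\leftarrow g_{ji}+\xi_{ji}.
$$

**Evolution between receptions:** The $g_{ji}$ stay constant, while

$$
\begin{aligned}
\dot p_j&=-\theta(p_j-\theta x_j)-\alpha\sum_{i\in\mathcal N_j}w_{ij}g_{ji},\\
\dot y_{k,j}&=2^k(x_j-y_{k,j}),\\
\dot{\hat x}_j&=\theta(x_j-\hat x_j).
\end{aligned}\tag{4}
$$

Equations (4) are linear and involve only the variables of node $j$. The node can therefore integrate them exactly whenever it transmits or receives, using the time elapsed since its previous event. It needs a timer, but no common time origin and no global iteration counter.

The admissible gain depends on how much a slowly varying vector can concentrate on one neighborhood. Let $\Pi_\lambda$ be the orthogonal projector onto the eigenspaces of $L$ with eigenvalues in $(0,\lambda]$, and define

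$$
\mu(\lambda)=\max_{i\in V}\ \max\Big\{\sum_{j\in\mathcal N_i}f_j^2\ :\ f=\Pi_\lambda f,\ \|f\|\le1\Big\}\le1 .
$$

A matrix and its transpose have the same norm, so

$$
\|\Pi_\lambda u\|^2\le\mu(\lambda)\,\|u\|^2\quad\text{whenever $u$ is supported on some }\mathcal N_i. \tag{5}
$$

**Theorem IV.1.** *Consider m-RL on a random broadcast network. Assume that $\theta\le\min\{1/8,\sqrt{\alpha\lambda_2}\}$ and that*

$$
\Gamma:=\alpha\Big(\sum_{k=0}^{K-1}\frac{\mu(4^k/\alpha)}{\gamma_k}+\frac1{\gamma_K}\Big)\le\frac1{2000}. \tag{6}
$$

*Then m-RL has time constant $4/\theta$. From any other deterministic initial state, $\mathbb E\|\hat x(t)-x^*\|_L^2=O(e^{-\theta t/4})$.*

### A. The error dynamics and its modes

Subtract $\theta x^*$ from $p$, subtract $x^*$ from $x$, $\hat x$ and each $y_k$, and subtract $g^*$ from $g$. By (2), the new variables obey the same equations with $z=0$. We use these variables until the end of the proof of Theorem IV.1.

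A broadcast of $i$ received by the set $S$ changes $p$ by $-\alpha u$, where

$$
u=\sum_{j\in S}\frac{w_{ij}\,\xi_{ji}}{r_{ji}}\,e_j \tag{7}
$$

and $e_j$ is the $j$-th coordinate vector. The vector $u$ is supported on $\mathcal N_i$.

Given the current state, the $j$-th coordinates of these jumps accumulate at the mean rate

$$
\sum_{i\in\mathcal N_j}w_{ij}\xi_{ji}=(Lx)_j-\sum_{i\in\mathcal N_j}w_{ij}g_{ji}.
$$

The last sum cancels the one in (4). Therefore

$$
dp=-\big[\theta(p-\theta x)+\alpha Lx\big]\,dt-\alpha\,dM, \tag{8}
$$

where the martingale $M$ is the compensated sum of the jumps (7). The norm of the state grows at most exponentially in time and in the number of broadcasts. Since that number is Poisson, all second moments are finite on bounded time intervals.

Along an eigenvector of $L$ with eigenvalue $\lambda>0$, the system without $M$ reduces to the scalar equations

$$
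p=\theta x+\sum_k\gamma_k(x-y_k),\qquad \dot p=-\theta(p-\theta x)-a^2x,\qquad \dot y_k=2^k(x-y_k), \tag{9}
$$

where $a=\sqrt{\alpha\lambda}\ge\theta$. Put $\rho=\theta/4$ and $|f|_\rho^2=\int_0^\infty e^{\rho t}f(t)^2\,dt$. For a solution of (9), define

$$
\mathcal I=a^2\big(|x-y_0|_\rho^2+\theta\,|x|_\rho^2\big).
$$

**Lemma IV.2.** *Let $0<\theta\le\min\{1/8,a\}$. The following facts hold.*

*(i) Every solution of (9) satisfies $\mathcal I\le2p(0)^2+2a^2\sum_km_ky_k(0)^2$.*

*(ii) The solution with $p(0)=1$ and all $y_k(0)=0$ satisfies $\mathcal I\le31/\gamma_k$ for $k=0$, and for every $k\in\{1,\dots,K\}$ with $2^{k-1}\le a$.*

*Proof.* (i) Let

$$
q=p-\theta x,\qquad \mathcal D=\sum_k\gamma_k(x-y_k)^2,\qquad W=\tfrac12p^2+\tfrac12a^2\sum_km_ky_k^2 .
$$

By (9),

$$
\dot W=-\theta pq-a^2xp+a^2\sum_k\gamma_ky_k(x-y_k)=-\theta pq-\theta a^2x^2-a^2\mathcal D .
$$

Since $2pq=p^2+q^2-\theta^2x^2\ge p^2-a^2x^2$, we obtain

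$$
\dot W\le-\tfrac\theta2p^2-\tfrac\theta2a^2x^2-a^2\mathcal D .
$$

From $y_k^2\le2x^2+2(x-y_k)^2$ and $m_k\le\gamma_k$ we get $W\le\frac12p^2+a^2x^2+a^2\mathcal D$. These two inequalities give

$$
\dot W\le-2\rho W,\qquad \dot W+\rho W\le-\tfrac\theta4a^2x^2-\tfrac12a^2\mathcal D .
$$

Multiplying the second by $e^{\rho t}$ and integrating,

$$
\tfrac\theta4\,a^2|x|_\rho^2+\tfrac12\,a^2\sum_k\gamma_k|x-y_k|_\rho^2\le W(0). \tag{10}
$$

As $\gamma_0\ge1/2$, it follows that $\mathcal I\le4W(0)$.

(ii) The case $k=0$ follows from (i), because $\gamma_0\le1$. Let $k\ge1$ and $a\ge2^{k-1}$, so that $a\ge1$. By (10),

$$
a^2|x-y_k|_\rho^2\le1/\gamma_k .
$$

The solution is $O(e^{-\rho t})$, so we may take Laplace transforms on the line $\operatorname{Re}s=-\rho/2\ge-1/64$. If $X(s)$ is the transform of $x$, then $x-y_l$ has transform $sX(s)/(s+2^l)$, and

$$
\big(a^2+F(s)\big)X(s)=1,\qquad F(s)=\theta s+s(s+\theta)\sum_{l=0}^K\frac{\gamma_l}{s+2^l}.
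$$

On this line the sum has modulus at most $64/63$. We split the line into two parts.

- If $|s|\le a/2$, then $|F(s)|\le a^2\big(\frac1{16}+\frac5{16}\cdot\frac{64}{63}\big)<a^2/2$, so $|X(s)|\le2/a^2$. This part has length at most $a$.
- If $|s|>a/2$, then $|s|>2^k/4$, so $|X(s)|\le5\,|sX(s)/(s+2^k)|$.

Plancherel's theorem and $a\ge\gamma_k/2$ now give

$$
a^2|x|_\rho^2\le\frac2{\pi a}+\frac{25}{\gamma_k}\le\frac{27}{\gamma_k}.
$$

Finally, $|s|\le|s+1|$ on the line, so $|x-y_0|_\rho\le|x|_\rho$. Thus $\mathcal I\le\frac98\cdot27/\gamma_k\le31/\gamma_k$. ∎

### B. Convergence of the m-RL algorithm

Fix $T<\infty$ and define

$$
J=\mathbb E\int_0^Te^{\rho t}\big(\|x-y_0\|_L^2+\theta\|x\|_L^2\big)\,dt,\qquad 
\Xi=\mathbb E\int_0^Te^{\rho t}\sum_{(j,i)}w_{ij}\xi_{ji}^2\,dt .
$$

The next two lemmas bound each of these quantities in terms of the other, under the assumption on $\theta$ in Theorem IV.1.

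**Lemma IV.3.** *We have $J\le J_0+31\,\Gamma\,\Xi$, where*

$$
J_0=\frac2\alpha\|\Omega p(0)\|^2+2\sum_km_k\|y_k(0)\|_L^2 .
$$

*Proof.* Take an orthonormal basis of $\mathbf 1^\perp$ consisting of eigenvectors $\phi$ of $L$. Let $\lambda$ denote the eigenvalue of $\phi$. Let $\chi_\lambda$ and $\mathcal I_\lambda$ be the function $x$ and the value of $\mathcal I$ for the solution in Lemma IV.2(ii). By (8) and variation of constants,

$$
\phi^Tx(t)=x^{\rm free}_\phi(t)-\alpha\int_0^t\chi_\lambda(t-t')\,\phi^TdM(t'),
$$

where $x^{\rm free}_\phi$ comes from the solution of (9) with the given initial data. The analogous formula holds for $x-y_0$.

The first term is deterministic and the second has mean zero, so their contributions to $J$ add. By Lemma IV.2(i), the free terms contribute at most $J_0$ in total.

For the stochastic terms, we apply the Itô isometry for compensated Poisson integrals. We then write $e^{\rho t}=e^{\rho t'}e^{\rho(t-t')}$ and integrate first in $t$. Since $\lambda\alpha^2=\alpha a^2$, these terms contribute at most

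$$
\mathbb E\sum_{t'\le T}e^{\rho t'}\sum_\phi\alpha\,\mathcal I_\lambda\,(\phi^Tu_{t'})^2 .
$$

Here $t'$ ranges over the broadcast times, and $u_{t'}$ is the jump (7).

For each $\lambda$, let $k$ be the least index below $K$ with $\lambda\le4^k/\alpha$, or let $k=K$ if there is none. Then either $k=0$ or $a>2^{k-1}$, so $\mathcal I_\lambda\le31/\gamma_k$. By (5), every jump $u$ therefore satisfies

$$
\sum_\phi\alpha\,\mathcal I_\lambda(\phi^Tu)^2\le31\alpha\Big(\sum_{k<K}\frac{\|\Pi_{4^k/\alpha}u\|^2}{\gamma_k}+\frac{\|u\|^2}{\gamma_K}\Big)\le31\,\Gamma\,\|u\|^2 .
$$

It remains to note that

$$
\mathbb E\sum_{t'\le T}e^{\rho t'}\|u_{t'}\|^2=\mathbb E\int_0^Te^{\rho t}\sum_{(j,i)}\frac{w_{ij}^2\,\xi_{ji}^2}{r_{ji}}\,dt\le\Xi ,
$$

because $w_{ij}\le1\le r_{ji}$. ∎

**Lemma IV.4.** *We have $\Xi\le2H_0+30J$, where*

$$
H_0=\sum_{(j,i)}w_{ij}\big(g_{ji}(0)-y_{0,j}(0)+y_{0,i}(0)\big)^2 .
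$$

*Proof.* Fix $(j,i)$ and write $r=r_{ji}$. Let

$$
\zeta=y_{0,j}-y_{0,i},\qquad \delta=x_j-x_i-\zeta,\qquad \eta=g_{ji}-\zeta,
$$

so that $\xi_{ji}=\delta-\eta$. The process $\zeta$ is continuous, with $\dot\zeta=\delta$. Hence $\eta$ jumps only when $j$ hears $i$, and it then takes the value that $\delta$ had just before. It follows that

$$
\frac d{dt}\mathbb E\,\eta^2=\mathbb E\big[r(\delta^2-\eta^2)-2\eta\delta\big].
$$

Using $r\ge1$ and $\rho\le1/8$, we get

$$
\mathbb E\,\xi_{ji}^2+\frac2r\Big(\frac d{dt}+\rho\Big)\mathbb E\,\eta^2\le\mathbb E\big[3\delta^2+6|\eta\delta|-\tfrac34\eta^2\big]\le15\,\mathbb E\,\delta^2 .
$$

Multiply by $w_{ij}e^{\rho t}$, integrate over $[0,T]$, and drop the nonnegative boundary term at $T$. Summing over $(j,i)$ proves the claim, since $\sum_{(j,i)}w_{ij}\delta^2=2\|x-y_0\|_L^2$. ∎

*Proof of Theorem IV.1.* The two lemmas and (6) give $J\le J_0+0.031H_0+0.465J$. Since $J$ is finite,

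$$
J\le2J_0+H_0/16\qquad\text{for every }T. \tag{11}
$$

By (4),

$$
\hat x(T)=e^{-\theta T}\hat x(0)+\theta\int_0^Te^{-\theta(T-t)}x(t)\,dt .
$$

This is a convex combination, so Jensen's inequality and $\rho\le\theta$ yield

$$
\mathbb E\|\hat x(T)\|_L^2\le e^{-\rho T}\big(\|\hat x(0)\|_L^2+2J_0+H_0/16\big).
$$

This proves the statement for an arbitrary initial state.

In the error variables, the zero initialization reads $p(0)=-\theta x^*$, $y_k(0)=\hat x(0)=-x^*$ and $g(0)=-g^*$. Since $\theta^2\le\alpha\lambda_2$, we have $J_0\le4\|x^*\|_L^2$. Also $H_0=2\|z\|_w^2$. By (2), the bracket is at most $10\|z\|_w^2$. ∎

The same algorithm computes exact averages, through a readout of the kind used in dynamic average consensus [18].

**Corollary IV.5.** *Let node $j$ hold a number $b_j$, and let $\bar b$ be the average of these numbers. Under the assumptions of Theorem IV.1, run m-RL with $z=0$ and with $\alpha b_j$ added to $\dot p_j$. Then the local estimates $\hat b_j=b_j-\sum_{i\in\mathcal N_j}w_{ij}g_{ji}$ satisfy*

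$$
\mathbb E\|\hat b(t)-\bar b\mathbf 1\|^2\le\frac{17\,\Delta\,r_{\max}}{\theta\lambda_2}\;e^{-\theta t/4}\,\|\Omega b\|^2,\qquad r_{\max}=\max_{(j,i)}r_{ji}.
$$

*Proof.* Define error variables as before, now with $x^*=L^\dagger b$ and $g^*_{ji}=x^*_j-x^*_i$. Equation (8) acquires the drift $\alpha\bar b\mathbf 1$. This affects neither the modes with $\lambda>0$ nor the differences between nodes. So (11) holds with $H_0=0$, and $J\le8\|x^*\|_L^2$.

In the error variables we have $\|\hat b-\bar b\mathbf 1\|^2\le\Delta\sum_{(j,i)}w_{ij}g_{ji}^2$ and

$$
\frac d{dt}\mathbb E\,g_{ji}^2=r_{ji}\,\mathbb E\big[(x_j-x_i)^2-g_{ji}^2\big].
$$

Integrating, and using $r_{ji}\ge\rho$, gives

$$
\mathbb E\sum_{(j,i)}w_{ij}g_{ji}(T)^2\le e^{-\rho T}\big(2\|x^*\|_L^2+2r_{\max}J/\theta\big).
$$

The claim follows from $\|x^*\|_L^2\le\|\Omega b\|^2/\lambda_2$. ∎

When $\bar b\ne0$, the working estimates $x_j$ in this variant share a drift that is linear in time.

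## V. Convergence Rate Analysis of the m-RL algorithm

### A. Geometric graphs

**Definition V.1.** Let $d,n,\nu$ be positive integers and let $\kappa\ge1$. The graph $\mathcal G$ is *$(d,n,\nu,\kappa)$-geometric* if its nodes can be partitioned into cells, indexed by the grid $\{1,\dots,n\}^d$, such that:

(i) every cell contains between $\nu$ and $\kappa\nu$ nodes;

(ii) any two nodes in the same cell, or in cells adjacent in the grid, are joined by an edge of weight at least $1/\kappa$;

(iii) the cell indices of any two neighbors differ by at most $\kappa$ in every coordinate.

For $n\ge2$, such a graph has degrees of order $\nu$ and diameter $D$ of order $n$. The nodes do not need to know the partition. For these graphs, $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$.

**Theorem V.2.** *Let $\mathcal G$ be $(d,n,\nu,\kappa)$-geometric. There are parameters of m-RL, with $K=\lceil\log_2\nu\rceil$ and depending only on $(d,n,\nu,\kappa)$, for which the time constant on every random broadcast network over $\mathcal G$ is at most*

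$$
C\Big(1+\frac n\nu\Big)\ \ \text{if }d\ge2,\qquad\qquad C\Big(1+\frac n\nu\log^2(2\nu)\Big)\ \ \text{if }d=1 .
$$

The proof is given in Appendix A. The next result shows that the first bound cannot be improved.

**Theorem V.3.** *Let $\mathcal G$ be $(d,n,\nu,\kappa)$-geometric with $n\ge10\kappa$. The following facts hold.*

*(i) On the standard network, no algorithm guarantees $\mathbb E\|\hat x(t)-x^*\|_L^2\le c\|z\|_w^2$ for all $z$ at a time $t\le cn/\nu$.*

*(ii) On the standard network, no algorithm has a time constant smaller than $c(1+n/\nu)$.*

*(iii) No synchronous algorithm gives the guarantee in (i) in fewer than $cn$ rounds.*

The proof is given in Appendix B. For $d\ge2$, the best possible time constant on each of these graphs is therefore $\Theta(1+D/\nu)$, and it is attained with scalar messages.

**Example V.4.** Place $N$ nodes independently and uniformly in the unit square. Join those at distance at most $R$ by edges of unit weight. Assume that $R$ is below a small absolute constant and that $NR^2\ge C\log N$.

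Divide the square into cells of side $1/n$, with $n=\lceil\sqrt5/R\rceil$. By Chernoff's bound, with high probability the graph is geometric, with $\nu$ of order $NR^2$ and $\kappa$ an absolute constant. On the standard network, one time constant of m-RL then corresponds to

$$
O(N+R^{-3})
$$

broadcasts in total. Every synchronous algorithm needs $\Omega(N/R)$ broadcasts. For $R=N^{-1/3}$ the two orders are $N$ and $N^{4/3}$.

### B. Arbitrary graphs

Without any geometric assumption, a single time scale already removes the dependence on the degree.

**Theorem V.5.** *The following facts hold.*

*(i) Take $K=0$, $\alpha=1/2000$ and $\theta=\min\{1/8,\sqrt{\alpha\lambda_2}\}$. On every random broadcast network over a connected graph, m-RL has time constant at most $\max\{32,\,180/\sqrt{\lambda_2}\}$.*

*(ii) For every integer $\nu\ge1$ and every positive multiple $n$ of $5$, there is a graph with unit weights, degrees $\nu$ and $2\nu$, and $\lambda_2\ge n^{-2}$, with the following property. On its standard network, every algorithm has time constant at least $cn\ge c\max\{1,\lambda_2^{-1/2}\}$, where $c>0$ is an absolute constant.*

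Item (i) follows from Theorem IV.1, since $\Gamma=\alpha$ when $K=0$. Item (ii) is proved in Appendix C.

## VI. Conclusion

We studied how fast a network can solve the least-squares problem with relative measurements through random broadcasts. Storing residuals in place of neighbors' values gives an exact algorithm with rate of order $\min\{1,\lambda_2\}$. Adding momentum on several time scales gives a time constant of optimal order on every geometric graph covered by Theorem V.3 in dimension at least two. It also gives the optimal worst-case order on arbitrary graphs.

The numerical constants have not been optimized. In dimension one, a factor $\log^2\nu$ separates our upper and lower bounds. It also remains open whether these rates can be kept with transmission delays, with collisions, or without timers and known link rates.

## Appendix

### A. Proof of Theorem V.2

We first show that

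$$
\lambda_2\ge\frac{c\,\nu}{n^2},\qquad 
\mu(\lambda)\le\begin{cases}C(\lambda/\nu)^{3/4},&d\ge2,\\[2pt] C(\lambda/\nu)^{1/2},&d=1.\end{cases}\tag{12}
$$

*The spectral gap.* Given $f\in\mathbb R^N$, let $\varphi(v)$ be its mean on the cell $v$. Let $\bar f\in\mathbb R^N$ equal $\varphi(v)$ on that cell. Let $\mathcal Q$ be the sum of $(\varphi(v)-\varphi(v'))^2$ over the edges of the grid.

Inside a cell with $s$ nodes, the sum of $(f_i-f_j)^2$ over all pairs equals $s\sum_j(f_j-\varphi(v))^2$. Between two adjacent cells, the corresponding sum is at least $\nu^2(\varphi(v)-\varphi(v'))^2$ by Jensen's inequality. Hence

$$
\nu\|f-\bar f\|^2+\nu^2\mathcal Q\le\kappa\|f\|_L^2 . \tag{13}
$$

A grid cube $B$ of side $\ell\ge2$ has algebraic connectivity $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. Writing $\varphi_B$ for the mean of $\varphi$ on $B$, we therefore have, for every $\ell\ge1$,

$$
\sum_{v\in B}(\varphi(v)-\varphi_B)^2\le\ell^2\mathcal Q/4 . \tag{14}
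$$

Taking $B$ to be the whole grid and using (13),

$$
\|\Omega f\|^2\le\|f-\varphi_B\mathbf 1\|^2\le\|f-\bar f\|^2+\kappa\nu n^2\mathcal Q/4\le C\,\frac{n^2}{\nu}\,\|f\|_L^2 .
$$

This proves the bound on $\lambda_2$.

*The function $\mu$.* Since $\mu$ vanishes below $\lambda_2$ and never exceeds one, we may assume that $\sigma:=\lambda/\nu$ lies in $[c/n^2,1]$. Let $f=\Pi_\lambda f$ with $\|f\|\le1$. Then $\|f\|_L^2\le\lambda$, and so

$$
\|f-\bar f\|^2\le\kappa\sigma,\qquad \nu\mathcal Q\le\kappa\sigma,\qquad \nu\sum_v\varphi(v)^2\le1 .
$$

Put $\ell=\min\{n,\lceil\sigma^{-1/2}\rceil\}$, which is of order $\sigma^{-1/2}$. Given a cell $v$, choose nested grid cubes $\{v\}=B_0\subset B_1\subset\dots\subset B_H$ with sides $\min\{2^h,\ell\}$, where $H=\lceil\log_2\ell\rceil$.

For $h<H$, Jensen's inequality on $B_h$ and (14) on $B_{h+1}$ give

$$
(\varphi_{B_h}-\varphi_{B_{h+1}})^2\le2^{h(2-d)}\mathcal Q .
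$$

Also $\nu\varphi_{B_H}^2\le\ell^{-d}$. Therefore

$$
\sqrt\nu\,|\varphi(v)|\le\ell^{-d/2}+\sqrt{\kappa\sigma}\sum_{h<H}2^{h(1-d/2)} .
$$

For $d\ge2$ the right side is at most $C\sqrt\sigma\log(2/\sigma)\le C\sigma^{3/8}$. For $d=1$ it is at most $C\sigma^{1/4}$. Since $\Delta\le C\nu$ and

$$
\sum_{j\in\mathcal N_i}f_j^2\le2\|f-\bar f\|^2+2\Delta\max_v\varphi(v)^2,
$$

the bound on $\mu$ in (12) follows.

*Choice of the parameters.* Let $K=\lceil\log_2\nu\rceil$ and $\alpha=\epsilon\nu$, with $0<\epsilon\le1$. Then

$$
\frac{4^k}{\alpha\nu}\le\frac{4^{\,k-K+1}}{\epsilon},\qquad \frac\alpha{\gamma_k}\le\frac{\epsilon\,2^{K-k}}{m_k}.
$$

If $d\ge2$, take $m_k=2^{(k-K)/4}/13$ for $1\le k\le K$. These numbers sum to less than $1/2$, and we let $m_0$ be the remainder. By (12),

$$
\Gamma\le C\epsilon^{1/4}\sum_{k=0}^K\frac{2^{(k-K)/2}}{m_k}\le C\epsilon^{1/4}.
$$

So (6) holds for some $\epsilon$ depending only on $d$ and $\kappa$.

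If $d=1$, take $m_k=1/(2K)$ for $1\le k\le K$, and again let $m_0$ be the remainder. Then $\Gamma\le C\epsilon^{1/2}(K+1)^2$, so (6) holds with $\epsilon=c(K+1)^{-4}$.

In both cases (12) allows the choice $\theta=\min\{1/8,\,c\sqrt\epsilon\,\nu/n\}$. Theorem IV.1 completes the proof. ∎

### B. Proof of Theorem V.3

Given measurements $z$, let $U$ be the set of endpoints of the edges on which $z\ne0$. Call the nodes of $U$ *reached* at time zero. Any other node becomes reached when it first hears a reached node.

Run an algorithm on the data $z$ and on the data $0$, with the same broadcast times and the same randomness. By induction over the broadcasts, an unreached node has the same history in both runs. Now suppose that the algorithm guarantees

$$
\mathbb E\|\hat x(t)-x^*\|_L^2\le\varepsilon\|z\|_w^2\quad\text{for all }z. \tag{15}
$$

On the data $0$, its output at time $t$ is then almost surely a constant vector. Hence, on the data $z$, *all nodes unreached at time $t$ output the same value* almost surely.

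**Lemma B.1.** *Let $f\in\mathbb R^N$ equal $0$ on a nonempty set $V_0$ and $1$ on a nonempty set $V_1$, and let $z_{ji}=f_j-f_i$. Suppose that each node of $V_0\cup V_1$ is reached by time $t$ with probability at most $1/4$. Then (15) requires*

$$
\varepsilon\ge\frac{\lambda_2\,|V_0|\,|V_1|}{2N\,\|f\|_L^2}.
$$

*Proof.* Here $x^*=\Omega f$ and $\|z\|_w=\|f\|_L$. The vector $v=\hat x(t)-f$ satisfies

$$
\|v\|_L^2\ge\lambda_2\|\Omega v\|^2=\frac{\lambda_2}N\sum_{i<j}(v_i-v_j)^2 .
$$

For each pair in $V_0\times V_1$, both nodes are unreached with probability at least $1/2$. In that case $(v_i-v_j)^2=1$. ∎

*Items (i) and (iii).* Let $h_j$ be the first coordinate of the cell of $j$, and set

$$
f_j=\min\{1,\max\{0,\,5h_j/n-2\}\},\quad V_0=\{j:h_j\le n/5\},\quad V_1=\{j:h_j>4n/5\}. \tag{16}
$$

Both sets have at least $N/(10\kappa)$ nodes. By (12),

$$
\|f\|_L^2\le N\Delta(5\kappa/n)^2\le CN\lambda_2 .
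$$

The lower bound in Lemma B.1 is therefore at least a constant $c_0\in(0,1]$.

Every node of $U$ satisfies $2n/5-\kappa\le h_j\le3n/5+\kappa$. So $V_0\cup V_1$ is at least $\ell=\lceil n/(10\kappa)\rceil$ hops away from $U$. A synchronous algorithm reaches none of these nodes in fewer than $\ell$ rounds. The proof of Lemma B.1 applies to it unchanged, which gives (iii).

On the standard network, a node $j\in V_0\cup V_1$ is reached only if $\ell$ distinct nodes, forming a path that leads to $j$, broadcast in order. There are at most $\Delta^\ell$ such paths. For each, the expected number of increasing sequences of broadcast times in $[0,t]$ is $t^\ell/\ell!$. Thus $j$ is reached with probability at most

$$
(e\Delta t/\ell)^\ell\le1/4\qquad\text{for }t\le t_0:=\ell/(4e\Delta).
$$

Since $t_0\ge cn/\nu$, Lemma B.1 proves (i).

*Item (ii).* By the above, any time constant $\tau$ satisfies $10e^{-t_0/\tau}\ge c_0$. Hence $\tau\ge cn/\nu$. It remains to show that $\tau\ge1/2$.

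Choose nodes $u,u'$ at distance at least three, and let $\psi=L^\dagger(e_u-e_{u'})$. Summing $L\psi$ over $\{u\}\cup\mathcal N_u$ gives $1$. Therefore $\psi_i\ne\psi_j$ on some edge $\{i,j\}$ leaving this set. Neither endpoint of this edge is $u$ or $u'$.

Let $z_{ji}=1$ on this edge and $z=0$ on all others. Then $x^*=w_{ij}L^\dagger(e_j-e_i)$, and

$$
x^*_u-x^*_{u'}=w_{ij}(\psi_j-\psi_i)\ne0 .
$$

With probability $e^{-2t}$, neither $i$ nor $j$ has broadcast by time $t$. On this event $u$ and $u'$ are unreached and output the same value. The mean-square error is thus at least a positive multiple of $e^{-2t}$ for every $t$, which forces $\tau\ge1/2$. ∎

### C. Proof of Theorem V.5(ii)

Write $n=5\ell$. Take a chain of $n$ cliques with $\nu+1$ nodes each. Cliques $h$ and $h+1$ share exactly one node $v_h$, and cliques that are not consecutive are disjoint. Then $N=n\nu+1$.

For any $f\in\mathbb R^N$ and any two nodes of one clique, the squared difference of their values is at most $2/(\nu+1)$ times that clique's contribution to $\|f\|_L^2$. By the Cauchy–Schwarz inequality,

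$$
(f_i-f_j)^2\le\frac{2n}{\nu+1}\|f\|_L^2\quad\text{for all }i,j .
$$

Summing over pairs and dividing by $N$ gives $\|\Omega f\|^2\le n^2\|f\|_L^2$. Thus $\lambda_2\ge n^{-2}$.

Let $h_j$ be the least index of a clique containing $j$, and define $f,V_0,V_1$ by (16). Then

$$
\|f\|_L^2=\nu/\ell,\qquad |V_0|,|V_1|\ge\ell\nu,\qquad N\le6\ell\nu .
$$

The lower bound in Lemma B.1 is therefore at least $1/300$.

The set $U$ consists of the cliques $2\ell+1,\dots,3\ell$. To reach $V_0$, the nodes $v_{2\ell},\dots,v_{\ell+1}$ must broadcast in this order. To reach $V_1$, the nodes $v_{3\ell},\dots,v_{4\ell-1}$ must do so. At $t=\ell/(4e)$, each of these events has probability at most $t^\ell/\ell!\le1/4$. Hence $10e^{-t/\tau}\ge1/300$, which gives $\tau\ge cn$. ∎

## References

[1] R. Carli, A. Carron, L. Schenato and M. Todescato, "An exponential-rate consensus-based algorithms for estimation from relative measurements: implementation and performance analysis," arXiv:2611.32928.

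[2] A. Carron, M. Todescato, R. Carli and L. Schenato, "An asynchronous consensus-based algorithm for estimation from noisy relative measurements," *IEEE Transactions on Control of Network Systems*, vol. 1, 2014.

[3] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Systems Magazine*, vol. 27, 2007.

[4] S. Bolognani, S. Del Favero, L. Schenato and D. Varagnolo, "Consensus-based distributed sensor calibration and least-square parameter identification in WSNs," *International Journal of Robust and Nonlinear Control*, vol. 20, 2010.

[5] C. Ravazzi, P. Frasca, R. Tempo and H. Ishii, "Almost sure convergence of a randomized algorithm for relative localization in sensor networks," arXiv:1303.2830.

[6] T. C. Aysal, M. E. Yildiz, A. D. Sarwate and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Transactions on Signal Processing*, vol. 57, 2009.

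[7] S. Wu and M. G. Rabbat, "Broadcast gossip algorithms for consensus on strongly connected digraphs," arXiv:1208.4895.

[8] F. Iutzeler, P. Ciblat and W. Hachem, "Analysis of Sum-Weight-like algorithms for averaging in wireless sensor networks," arXiv:1209.5912.

[9] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," *FOCS*, 2013.

[10] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor, "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," arXiv:2106.07644.

[11] F. Bénézit, A. G. Dimakis, P. Thiran and M. Vetterli, "Order-optimal consensus through randomized path averaging," arXiv:0802.2587.

[12] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NIPS*, 2014.

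[13] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[14] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," *COLT*, 2018.

[15] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: Stability through passive damping," *ICLR*, 2019.

[16] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531.

[17] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[18] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, vol. 39, 2019.
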